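# Thresholded MCMC for the Untruncated Horseshoe: Geometric Ergodicity and Sharp, Nearly Dimension-Free Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johndrow, Orenstein and Bhattacharya gave an exact MCMC algorithm for horseshoe regression with $N$ observations and $p$ predictors, and a faster approximate algorithm that thresholds prior variances at a level $\delta$. For truncated priors they proved that both are geometrically ergodic, with an error bound that requires $\delta=O(1/p)$. We remove the truncation and nearly all of the dependence on $p$. Let $T$ be the relaxation time of the exact algorithm and $L$ the largest column norm of the design. We show that the approximate algorithm is geometrically ergodic once $TN^2L\sqrt\delta$ is small, and that this quantity bounds its squared total variation bias up to a constant. With $N$, $L$ and the response fixed, we prove $T=O(\log^2p)$ for every design. A threshold of order $\log^{-4}p$ therefore suffices, and the bias is $O(\delta^{1/4}\log p)$. The exponent $1/4$ is optimal. For a fixed design not orthogonal to the response, the bias has exact order $\delta\log(1/\delta)$.

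## 1 Introduction

Shrinkage priors are most useful when predictors far outnumber observations, which is also when their posteriors are expensive to sample. Consider the linear model $z\sim \mathrm N(W\beta,\sigma^2I_N)$, where $W$ is an $N\times p$ matrix with columns $w_j$. The horseshoe prior [1] is

$$
\beta_j\mid\sigma^2,\eta,\xi\overset{ind}{\sim}\mathrm N(0,\sigma^2\xi^{-1}\eta_j^{-1}),\qquad \eta_j^{-1/2},\ \xi^{-1/2}\overset{iid}{\sim}\mathrm{Cauchy}_+(0,1),\qquad \sigma^2\sim\mathrm{InvGamma}(\omega/2,\omega/2).\tag{1}
$$

Johndrow, Orenstein and Bhattacharya [2] proposed a Metropolis-within-Gibbs sampler for this model. They also proposed an approximation that leaves out of the costly matrix operations every column with $\xi^{-1}\eta_j^{-1}$ below a threshold $\delta$. The approximation made $p\approx10^5$ feasible.

Their Theorems 3.5 and 3.13 show that both chains are geometrically ergodic when $\xi$ is confined to a compact interval and the $\eta_j$ are bounded away from zero. They also bound the one-step error by a multiple of $\|W\|\sqrt\delta$. For standardized columns $\|W\|^2\ge p$, so this is informative only if $\delta=O(1/p)$. Using [3], they deduce a bias of $O(\delta^{1/4})$ in weighted total variation for a fixed design. In ordinary total variation, general perturbation theory [4] turns the same one-step bound into $\delta^{1/2}$, up to a logarithm.

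Later work has relaxed the truncation for exact samplers. Biswas et al. [5] allow untruncated local scales, with $\xi$ compactly supported and drawn exactly. Bhattacharya, Khare and Pal [6] treat a related sampler when $\xi$ has a prior moment of order about $p/2$, which excludes (1). Hamura [7] weakens that condition for another sampler, and removes it for reparameterized samplers based on rejection sampling. None of these results covers the thresholded algorithm. Recent general refinements need closeness of the kernels in operator norm [8] or strong spatial mixing [9]. To our knowledge, the guarantees of [2] for the thresholded algorithm have not been improved.

Here we analyze both algorithms of [2], including the Metropolis step, under the untruncated prior (1). Our main result, Theorem 3.2, gives geometric ergodicity and bounds on bias and mean squared error. Its condition on $\delta$ and its bias bound involve $p$ only through the relaxation time of the exact algorithm, which Theorem 3.1 shows to be $O(\log^2p)$. Section 4 shows that the dependence on $\delta$ is optimal and finds the exact order of the bias for a fixed design. It also shows that removing the truncation is necessary: with truncated local scales, no fixed threshold stays accurate as $p$ grows.

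The proof compares whole trajectories in relative entropy, an approach developed for uncertainty quantification in [10, 11]. The difficulty is that the relative entropy is an average along the approximate chain, whose stability is not yet known. The new step, Lemma 3.5, uses the Cauchy tails of the local scales to bound this average by half of itself plus a small term. Reading one sum both forward and backward in time is in the spirit of Lyons and Zheng [12]. The relaxation time bound combines Milman's stability argument for log-concave measures [13] with the usual conductance method [14, 15].

## 2 Algorithms

Write $\pi$ for the posterior and its marginals. Put $d=N+\omega$, $L=\max_j\|w_j\|$, $\gamma_j=(\xi\eta_j)^{-1}$ and $\Gamma=\operatorname{diag}(\gamma_j)$. For $S\subseteq\{1,\dots,p\}$ let

$$
M_S=I_N+\sum_{j\in S}\gamma_jw_jw_j',\qquad M=I_N+W\Gamma W',\qquad \ell(M)=|M|^{-1/2}(\omega+z'M^{-1}z)^{-d/2}.
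$$

As in [2], states with some $\beta_j=0$ are excluded.

### 2.1 Exact algorithm

The kernel $\mathcal P$ has four steps, the last of which is the Gaussian sampler of [16].

1. Draw the $\eta_j$ independently with densities proportional to $e^{-m_j\eta_j}/(1+\eta_j)$, where $m_j=\xi\beta_j^2/(2\sigma^2)$.
2. Propose $\log\xi^*\sim\mathrm N(\log\xi,s)$. Accept by the Metropolis rule for the density of $\log\xi$ proportional to $\ell(M)\sqrt\xi/(1+\xi)$.
3. Draw $\sigma^2\sim\mathrm{InvGamma}(d/2,(\omega+z'M^{-1}z)/2)$.
4. Draw $f_1\sim\mathrm N(0,\Gamma)$ and $f_2\sim\mathrm N(0,I_N)$, and set $\beta=\sigma\{f_1+\Gamma W'M^{-1}(z/\sigma-Wf_1-f_2)\}$.

### 2.2 Approximate algorithm

After proposing $\xi^*$, the kernel $\mathcal P_\delta$ forms the active set

$$
S=\{j:\ \max(\xi,\xi^*)^{-1}\eta_j^{-1}>\delta\}.
$$

It uses $M_S$ in place of $M$ in steps 2–4, and sets the rows of $\Gamma W'$ outside $S$ to zero in step 4. Thus $\mathcal P_0=\mathcal P$.

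### 2.3 Coordinates

We work with

$$
x_j=-\log\eta_j,\quad y=-\log\xi,\quad X=(x,y),\qquad b=\beta/\sigma,\quad\kappa=1/\sigma,\quad v=(b,\kappa),\quad\theta=\Gamma^{-1/2}b.
$$

Under the prior $\pi_0$, the coordinates of $X$ are independent with density $\varpi(t)\propto1/\cosh(t/2)$. The posterior is given by $\pi(X)\propto\pi_0(X)\ell(M)$ and

$$
\pi(v\mid X)=\frac{c_*\kappa^{d-1}e^{-\Omega(v)/2}}{|\Gamma|^{1/2}\ell(M)},\qquad\Omega(v)=\omega\kappa^2+\|\kappa z-Wb\|^2+\|\theta\|^2,\tag{2}
$$

where $c_*$ depends only on $p$ and $d$. Equivalently, given $X$, we have $\kappa^2(\omega+z'M^{-1}z)\sim\chi^2_d$ and

$$
\theta\mid\kappa\sim\mathrm N(\kappa\mu,I_p-H),\qquad\mu=\Gamma^{1/2}W'M^{-1}z,\qquad H=\Gamma^{1/2}W'M^{-1}W\Gamma^{1/2}.\tag{3}
$$

Here $0\preceq H\preceq I_p$, $\operatorname{tr}H\le N$ and $\|\mu\|^2\le z'M^{-1}z$.

Iteration $t$ draws $x_t$ from $\pi(\cdot\mid v_{t-1},y_{t-1})$. It then proposes $y_{t-1}+\zeta_t$ with $\zeta_t\sim\mathrm N(0,s)$, obtains $y_t$, and draws $v_t$. The full state is $Z_t=(x_t,y_t,v_t)$. The scales just before the Metropolis step, $X_t=(x_t,y_{t-1})$, form a Markov chain on $\mathbb R^{p+1}$, whose kernel we call $K_\delta$.

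## 3 Theoretical results

In this section $c,C$ are positive constants depending only on the proposal variance $s$, unless stated otherwise. We write $\|P-Q\|_{\rm TV}=\sup_A|P(A)-Q(A)|$. Proofs not given here are in the appendices.

### 3.1 Exact algorithm

The relaxation time is $T=(1-\|\mathcal P\|)^{-1}$, where the norm is the operator norm on the mean-zero functions $L_0^2(\pi)$. Let $B=(1+\|z\|^2/\omega)^{d/2}$.

**Theorem 3.1.** *For every $W$ and $z$,*

$$
T\le CB^2d^6\log^2(2+p+L).
$$

This is a worst-case bound, exponential in $N$. We state the next theorem in terms of $T$, so that any better bound for a particular design carries over.

### 3.2 Approximate algorithm

Set

$$
\varepsilon=N(N+\omega)L\sqrt\delta .
$$

**Theorem 3.2.** *Under the prior (1), the following hold for every $W$ and $z$ and every $\delta\ge0$.*

1. *If $T\varepsilon\le c$, then $\mathcal P_\delta$ has a unique invariant law $\pi_\delta$ and is geometrically ergodic. There are $C_1<\infty$ and $\bar\alpha<1$, depending on all the parameters, such that for every initial state $Z$,*
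$$
\|\mathcal P_\delta^n(Z,\cdot)-\pi_\delta\|_{\rm TV}\le C_1\bar\alpha^n\Big\{\xi^{1/4}+\xi^{-1/4}+\sum_j\big(m_j^{1/4}+m_j^{-1/4}\big)\Big\}.\tag{4}
$$
*Moreover,*
$$
\|\pi_\delta-\pi\|_{\rm TV}^2\le CT\varepsilon.\tag{5}
$$

2. *If $Z_0\sim\nu$ and $|\varphi|\le1$, then for every $n\ge1$,*
$$
\mathbf E\Big(\frac1n\sum_{t=1}^n\varphi(Z_t)-\pi\varphi\Big)^2\le CT\Big(\frac{1+\mathrm{KL}(\nu\,\|\,\pi)}{n}+\varepsilon\Big).\tag{6}
$$

The case $\delta=0$ gives geometric ergodicity of the exact algorithm with no truncation. Theorems 3.1 and 3.2, with Lemma A.1(iii), give the following.

**Corollary 3.3.** *Fix $N,\omega,s$ and upper bounds on $\|z\|$ and $L$, and let $c,C$ depend only on these. For every $p\ge2$, every design and every $\delta\le c\log^{-4}p$, the kernel $\mathcal P_\delta$ is geometrically ergodic and*

$$
\|\pi_\delta-\pi\|_{\rm TV}\le C\delta^{1/4}\log p.
$$

*If $(\eta,\xi)$ is initialized from the prior and $(\sigma^2,\beta)$ by the exact steps 3 and 4, the error in (6) is at most $C(n^{-1}\log^3p+\sqrt\delta\log^2p)$.*

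### 3.3 Perturbation bounds by relative entropy

For $u\ge0$ define

$$
\rho_u(X)=\sum_{j:\gamma_j\le u}\gamma_j\,w_j'\Big(I_N+\sum_{i:\gamma_i>u}\gamma_iw_iw_i'\Big)^{-1}w_j,\qquad J(X)=3d\,\mathbf E_\zeta\big[e^{\zeta_+}\rho_{\delta e^{\zeta_-}}(X)\big].
$$

Here $\zeta\sim\mathrm N(0,s)$, and $\zeta_\pm$ are its positive and negative parts. The function $J$ is bounded, but its supremum can grow with $p$.

The approximate algorithm may reject a move that the exact one always accepts, which can make their relative entropy infinite. We therefore compare it with a version of the exact algorithm that rejects somewhat more often.

**Lemma 3.4.** *Step 2 of the exact algorithm can be given a $\pi$-reversible acceptance rule with two properties.*

1. *The resulting kernels $\mathcal P^\circ$ of $Z_t$ and $K^\circ$ of $X_t$ have norm at most $1-1/(8T)$ on $L^2_0(\pi)$.*
2. *Given $X_t=X$, the law of $(\zeta_t,y_t,v_t)$ under $\mathcal P_\delta$ has relative entropy at most $J(X)$ with respect to its law under $\mathcal P^\circ$.*

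This is proved in Appendix B. The next lemma controls $J$ along the approximate chain.

**Lemma 3.5.** *If $\varepsilon\le c$, there are bounded functions $\psi_j(X)\ge0$ such that*

$$
F(X,v)=\frac12\sum_j\psi_j\,(1-H_{jj}-\theta_j^2)-\frac14\|\psi\|^2
$$

*satisfies*

$$
\int e^{F(X,v)}\,\pi(dv\mid X)\le1\quad\text{for all }X,\tag{7}
$$

$$
\int\{F(X,v)-2J(X)\}\,\pi(dx\mid v,y)\ge-C\varepsilon\quad\text{for all }(v,y).\tag{8}
$$

*Proof.* For $\delta=0$ take $\psi=0$. Assume $\delta>0$.

*Step 1: (7) holds for any $\psi\ge0$.* Let $\Psi=\operatorname{diag}(\psi_j)$ and $\Xi=\Psi^{1/2}(I-H)\Psi^{1/2}\preceq\Psi$. The Gaussian integral $\mathbf E\,e^{-\theta'\Psi\theta/2}$ is largest when $\theta$ has mean zero. By (3) it is at most

$$
|I+\Xi|^{-1/2}\le\exp\big(-\tfrac12\operatorname{tr}\Xi+\tfrac14\operatorname{tr}\Xi^2\big)\le\exp\Big(-\tfrac12\sum_j\psi_j(1-H_{jj})+\tfrac14\|\psi\|^2\Big).
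$$

*Step 2: integration by parts.* With $\partial_j=\partial/\partial x_j$,

$$
\partial_j\log\pi(x\mid v,y)=-\tfrac12\tanh(x_j/2)-\tfrac12+\tfrac12\theta_j^2\ge\tfrac12\theta_j^2-1 .
$$

Suppose $\psi_j\ge0$ is bounded and Lipschitz in $x_j$. The conditional density of $x_j$ vanishes at $\pm\infty$, so under $\pi(dx\mid v,y)$ we have $\mathbf E[-\frac12\psi_j\theta_j^2]\ge\mathbf E[\partial_j\psi_j-\psi_j]$. Hence (8) follows from the pointwise inequality

$$
\mathcal D\psi-\tfrac14\|\psi\|^2\ge2J-C\varepsilon,\qquad\mathcal D\psi:=\sum_j\big\{\partial_j\psi_j-\tfrac12(1+H_{jj})\psi_j\big\}.\tag{9}
$$

*Step 3: a single threshold.* For $u>0$ put $c_u=1+128L^2u$ and $\epsilon_u=(2uL^2/c_u)^{1/2}\le1/8$. Define

$$
\bar M=c_uI_N+\sum_j(\gamma_j-u)_+w_jw_j',\qquad a_j=w_j'\bar M^{-1}w_j,\qquad l_j=\gamma_ja_j,
$$

$$
\psi_j^u=a_j\min\big(\gamma_j,\sqrt{2u\gamma_j}\big),\qquad R_u=\sum_{j:\gamma_j\le2u}l_j .
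$$

Since $\bar M\preceq c_u(I_N+\sum_{\gamma_j>u}\gamma_jw_jw_j')$, we have $\rho_u\le c_uR_u$.

The definition of $\bar M$ gives $2ua_j\le\epsilon_u^2$, $(\gamma_j-u)_+a_j\le1$ and $\sum_j(\gamma_j-u)_+a_j\le N$. Also $\gamma_j\le2(\gamma_j-u)$ when $\gamma_j>2u$. Therefore

$$
l_j\le2,\qquad\sum_jl_j\le R_u+2N,\qquad\psi_j^u\le\epsilon_u\sqrt{l_j}\le2\epsilon_u.\tag{10}
$$

For almost every $x_j$,

$$
\partial_j\psi_j^u=\psi_j^u\big(\tfrac12+\tfrac12\mathbf 1\{\gamma_j\le2u\}-l_j\mathbf 1\{\gamma_j>u\}\big).
$$

In particular $|\partial_j\psi_j^u|\le4\epsilon_u$. Using (10), $\operatorname{tr}H\le N$, and $\psi_j^u=l_j$ for $\gamma_j\le2u$, we get

$$
\mathcal D\psi^u\ge\tfrac12R_u-2\epsilon_u(R_u+2N)-\epsilon_uN\ge\tfrac14R_u-5N\epsilon_u,\qquad\|\psi^u\|^2\le\epsilon_u^2(R_u+2N).\tag{11}
$$

*Step 4: averaging over the proposal.* Take $u=\delta e^{\zeta_-}$, $A=48de^{\zeta_+}c_u$ and $\psi=\mathbf E_\zeta[A\psi^u]$. Since $dL\sqrt\delta\le\varepsilon\le c$, for $c$ small we have

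$$
\mathbf E_\zeta A\le Cd,\qquad\mathbf E_\zeta[A\epsilon_u]\le CdL\sqrt\delta,\qquad\mathbf E_\zeta[A\epsilon_u^2]=96dL^2\delta\,\mathbf Ee^{|\zeta|}\le\tfrac12 .
$$

Thus $\psi_j$ is bounded and Lipschitz in $x_j$. By (11) and the Cauchy–Schwarz inequality,

$$
\mathcal D\psi\ge\tfrac14\mathbf E_\zeta[AR_u]-C\varepsilon,
$$

$$
\|\psi\|^2\le\mathbf E_\zeta[A\epsilon_u^2]\,\mathbf E_\zeta[A(R_u+2N)]\le\tfrac12\mathbf E_\zeta[AR_u]+CNd^2L^2\delta .
$$

The last term is at most $C\varepsilon$, and $\frac18\mathbf E_\zeta[AR_u]\ge2J$. This proves (9). ∎

*Proof of Theorem 3.2, part 2.* Since $T\ge1$, we may assume $\varepsilon\le c$ and $\mathrm{KL}(\nu\|\pi)<\infty$. Let $\mathbb P$ be the law of $Z_0,(x_t,\zeta_t,y_t,v_t)_{t\le n}$ under $\mathcal P_\delta$. Let $\mathbb P^\circ$ be its law under $\mathcal P^\circ$ with $Z_0\sim\pi$. Put $\mathcal J=\sum_{t\le n}\mathbf EJ(X_t)<\infty$. The chain rule and Lemma 3.4 give

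$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P^\circ)\le\mathrm{KL}(\nu\,\|\,\pi)+\mathcal J.\tag{12}
$$

Under $\mathbb P^\circ$, the pair $(X_t,v_{t-1})$ has law $\pi$. Given $X_t$, everything drawn later is independent of $v_{t-1}$. Applying (7) to $v_0$, then $v_1$, and so on, yields

$$
\mathbf E^\circ\exp\sum_{t\le n}F(X_t,v_{t-1})\le1.\tag{13}
$$

Under $\mathbb P$, step 1 is still exact, so (8) applies at every iteration. By the entropy inequality (A1) and (13),

$$
2\mathcal J-C\varepsilon n\le\mathbf E\sum_{t\le n}F(X_t,v_{t-1})\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P^\circ).
$$

Combining this with (12) gives

$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P^\circ)\le2\,\mathrm{KL}(\nu\,\|\,\pi)+C\varepsilon n .
$$

By Lemma 3.4 and (A2), the sum $\Sigma_n=\sum_{t\le n}(\varphi(Z_t)-\pi\varphi)$ is sub-Gaussian under $\mathbb P^\circ$ with variance proxy $16Tn$. Hence $\mathbf E^\circ\exp\{\Sigma_n^2/(64Tn)\}\le\sqrt2$. A second use of (A1) gives $\mathbf E\Sigma_n^2\le64Tn\{1+\mathrm{KL}(\mathbb P\|\mathbb P^\circ)\}$, which proves (6). ∎

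## 4 Analysis of approximation error

We first hold the design fixed. Theorems 3.1 and 3.2 show that $\pi_\delta$ exists for all small $\delta$.

**Theorem 4.1.** *Fix $W,z,\omega,s$. As $\delta\downarrow0$,*

$$
\|\pi_\delta-\pi\|_{\rm TV}=O\big(\delta\log(1/\delta)\big),
$$

*and a lower bound of the same order holds if $W'z\ne0$. The laws of $(\eta,\xi,\sigma^2,|\beta_1|,\dots,|\beta_p|)$ under $\pi_\delta$ and $\pi$ differ in total variation by only $O(\delta^{3/2}\log^2(1/\delta))$.*

To leading order, then, the error lies in the signs of the coefficients.

The next result lets $p$ grow. Its first part shows that no bound polylogarithmic in $p$ can have a power of $\delta$ above $1/4$. Its second part shows that Corollary 3.3 fails for truncated local scales.

**Theorem 4.2.** *Let $N=2$, $z=(1,0)'$ and $W=(I_2,\dots,I_2)$ with $p=2k$ columns.*

1. *If $k=\lceil2/\sqrt\delta\rceil$ and $\delta$ is small, then*
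$$
c\,\delta^{1/4}\le\|\pi_\delta-\pi\|_{\rm TV}\le C\delta^{1/4}\log(1/\delta),
$$
*where $c,C$ depend only on $\omega,s$.*

2. *Restrict each $\eta_j^{-1/2}$ to $(0,\bar\lambda]$, in the prior and in step 1. There is $c=c(\bar\lambda,\omega)>0$ such that, for every $\delta>0$ and all large $p$, the law of every iterate $Z_t$, $t\ge1$, is at total variation distance at least $c$ from the corresponding posterior.*

## 5 Discussion

Thresholding remains accurate for very large $p$ because of the Cauchy tails. If many small scales together had an appreciable effect on $M$, the same tails would produce many large scales. These would have more total leverage than $\operatorname{tr}H\le N$ permits. Lemma 3.5 makes this quantitative without assuming that the chain has converged.

The results have three limitations. Our error bounds concern bounded functions, whereas [2] also treats functions dominated by a Lyapunov function. The rate $\bar\alpha$ in (4) is not quantified, so the explicit finite-time guarantee is (6). Finally, the dependence on $N$ is conservative, and the bounds do not certify the value $\delta=10^{-4}$ used in the application of [2].

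## Appendix A. Preliminaries

We use three standard facts.

**(A1)** For probability measures $P,Q$, we have $\mathbf E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbf E_Qe^f$.

**(A2)** [17, Theorem 2.1] Let $Y_t$ be a stationary Markov chain, not necessarily reversible, whose kernel has norm $\lambda<1$ on $L_0^2$. If $f$ takes values in an interval of length $l$, then $\sum_{t\le n}(f(Y_t)-\mathbf Ef)$ is sub-Gaussian with variance proxy $\frac{1+\lambda}{1-\lambda}\,nl^2/4$.

**(A3)** Let $Y_t$ be adapted, with $\mathbf E[Y_t\mid\mathcal F_{t-1}]\le0$ and $\mathbf E[e^{c|Y_t|}\mid\mathcal F_{t-1}]\le C$. For each $a>0$, the probability that $\sum_{t\le n}Y_t>an$ decays exponentially in $n$. This follows from Chernoff's bound, since $\mathbf E[e^{\lambda Y_t}\mid\mathcal F_{t-1}]\le e^{C'\lambda^2}$ for small $\lambda>0$.

**Lemma A.1.**

(i) *If $0\prec M_1\preceq M_2\preceq kM_1$, then $|\log\ell(M_2)-\log\ell(M_1)|\le\frac d2\log k$. For every $\delta$, a proposed increment $\zeta$ is accepted with probability at least $e^{-d|\zeta|}$.*

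(ii) *In step 1, $\eta_j$ lies stochastically between exponential variables with rates $1+m_j$ and $m_j$. Also $\pi(x\mid v,y)\le1$, and $\pi(x\mid kv,y)\le k^{2p}\pi(x\mid v,y)$ for $k\ge1$.*

(iii) *Let $D=\frac12\mathbf E_{\pi_0}\log|M|$. Then $D\le2N\log(1+2p\sqrt L)$, and the laws of $X$ satisfy $\mathrm{KL}(\pi_0\|\pi)\le D+\log B$.*

*Proof.* (i) The two factors of $\ell$ change in opposite directions, by at most $k^{N/2}$ and $k^{d/2}$. For the acceptance probability, take $k=e^{|\zeta|}$ and note that $\log\varpi$ is $\frac12$-Lipschitz.

(ii) The ordering holds because $1/(1+\eta)$ decreases and $e^\eta/(1+\eta)$ increases. A decreasing density $f$ satisfies $\eta f(\eta)\le1$, which bounds the density of $x_j$. The normalizer $I(m)=\int_0^\infty e^{-m\eta}(1+\eta)^{-1}d\eta$ satisfies $I(k^2m)\ge k^{-2}I(m)$ by a change of variable.

(iii) We have $\frac12\log|M|\le2N\log(1+\sqrt L\sum_j\gamma_j^{1/4})$ and $\mathbf E_{\pi_0}\gamma_j^{1/4}=2$. Apply Jensen's inequality. The last claim follows from $B^{-1}|M|^{-1/2}\le\omega^{d/2}\ell(M)\le|M|^{-1/2}\le1$. ∎

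## Appendix B. Transition densities

### B.1 The approximate conditional

Fix $X$ and $S$, and let $q_S(v\mid X)$ be the density produced by the approximate steps 3 and 4. Put

$$
r=\sum_{j\notin S}\gamma_jw_j'M_S^{-1}w_j,\qquad r_0=\sum_{j\notin S}\gamma_j\|w_j\|^2\ge r,\qquad g=M_S^{-1/2}W_{S^c}b_{S^c},\qquad\tilde z=M_S^{-1/2}z.
$$

Since $M_S\preceq M\preceq(1+r)M_S$, Lemma A.1(i) gives

$$
|\log\ell(M)-\log\ell(M_S)|\le\tfrac d2\log(1+r).\tag{14}
$$

Step 4 draws $\theta_{S^c}\sim\mathrm N(0,I)$ independently of $\kappa$. Given these, $b_S$ is Gaussian with covariance $\Sigma_S=(W_S'W_S+\Gamma_S^{-1})^{-1}$ and mean $\hat b=\Sigma_SW_S'(\kappa z-W_{S^c}b_{S^c})$. Define

$$
\Omega_*=\omega\kappa^2+\|\theta_{S^c}\|^2+(b_S-\hat b)'\Sigma_S^{-1}(b_S-\hat b),\qquad\Omega_S=\Omega_*+\|\kappa\tilde z\|^2 .
$$

Then $q_S$ is given by (2) with $(M,\Omega)$ replaced by $(M_S,\Omega_S)$, and $\Omega_S\sim\chi^2_{p+d}$ under $q_S$. Completing the square gives $\Omega=\Omega_*+\|\kappa\tilde z-g\|^2$. Hence

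$$
\log\frac{q_S(v\mid X)}{\pi(v\mid X)}\le\tfrac d2r+\tfrac12\|g\|^2-\kappa g'\tilde z,\qquad\|g\|^2\le r\,\Omega_S,\qquad\Omega\le(1+\sqrt r)^2\,\Omega_S.\tag{15}
$$

**Lemma B.1.**

(i) *$\mathrm{KL}(q_S\,\|\,\pi(\cdot\mid X))\le dr$.*

(ii) *Let $k\ge1+\sqrt r$, $v\sim q_S$ and $x'\sim\pi(\cdot\mid v,y)$. The pair $(\hat v,x')=(v/k,x')$ has density at most $k^{3p+2d}\,\pi(\hat v\mid X)\,\pi(x'\mid\hat v,y)$.*

(iii) *The laws of $(\kappa,|b_1|,\dots,|b_p|)$ under $q_S$ and $\pi(\cdot\mid X)$ are within $dr_0$ in total variation.*

*Proof.* (i) Take expectations in (15). The vector $g$ is centered and independent of $\kappa$, with $\mathbf E\|g\|^2=r$.

(ii) The Jacobian and the factor $\kappa^{d-1}$ contribute $k^{p+d}$. We have $\Omega_S(k\hat v)\ge\Omega(\hat v)$ by (15), and $\ell(M)/\ell(M_S)\le k^d$ by (14). Lemma A.1(ii) contributes $k^{2p}$.

(iii) Let $q^0$ and $\Omega^0$ be given by (2) with the columns outside $S$ set to zero. Both are even in $b_{S^c}$. The even parts of $\Omega-\Omega^0$ and $\Omega_S-\Omega^0$ are at most $\|W_{S^c}b_{S^c}\|^2$. Average each of $q_S$ and $\pi(\cdot\mid X)$ over the reflection $b_{S^c}\mapsto-b_{S^c}$. By (14) and $\cosh\ge1$, both averages are at least

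$$
q^0\exp\big(-\tfrac d2r-\tfrac12\|W_{S^c}b_{S^c}\|^2\big).
$$

This common lower bound has integral at least $1-dr_0$. ∎

### B.2 Proof of Lemma 3.4

Given $X$ and $\zeta$, the active set is $S=\{j:\gamma_j>\delta e^{\zeta_-}\}$. Let $\bar r$ be the larger of the values of $r$ at $(x,y)$ and $(x,y+\zeta)$. Both $S$ and $\bar r$ are symmetric in the current and proposed values of $y$.

For fixed $x$ and $S$, $r$ has the form $\operatorname{tr}\{(e^{-y}I+D_1)^{-1}D_2\}$ with $D_1,D_2\succeq0$. Therefore

$$
\bar r\le e^{\zeta_+}\rho_{\delta e^{\zeta_-}}(X)\le r^*:=|S^c|L^2\delta e^{|\zeta|}.\tag{16}
$$

Also $r_0\le r^*$ at both values of $y$.

Let $\alpha$ and $\alpha_\delta$ be the exact and approximate acceptance probabilities. By (14), $|\log(\alpha_\delta/\alpha)|\le\Delta:=d\log(1+\bar r)$. Define

$$
\alpha^\circ=\alpha\max(e^{-\Delta},1/2).
$$

This rule is $\pi$-reversible because $\Delta$ is symmetric. It satisfies

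$$
\alpha_\delta\le e^{2\Delta}\alpha^\circ,\qquad1-\alpha_\delta\le e^{2\Delta}(1-\alpha^\circ).\tag{17}
$$

For the second inequality, either $\alpha^\circ=e^{-\Delta}\alpha\le\alpha_\delta$, or $1-\alpha^\circ\ge1/2\ge e^{-\Delta}$. By (17) and Lemma B.1(i), the relative entropy given $\zeta$ is at most $3d\bar r$. With (16), this proves part 2.

For part 1, let $Q$ and $Q^\circ$ be the updates of $y$ with rules $\alpha$ and $\alpha^\circ$, acting on functions of $X$. Let $G$ draw $v\sim\pi(\cdot\mid X)$ and then $x\sim\pi(\cdot\mid v,y)$. Write $\mathcal E_G(f)=\langle f,(I-G)f\rangle$, and similarly for $Q$ and $Q^\circ$.

The operator $G$ is positive semidefinite, since $\langle f,Gf\rangle=\|\mathbf E_\pi[f\mid v,y]\|^2$. So is $Q$, since the Gaussian proposal density and $\min\{\pi(y\mid x),\pi(y'\mid x)\}$ are positive semidefinite kernels in $(y,y')$; compare [18]. As $\frac12\mathcal E_Q\le\mathcal E_{Q^\circ}\le\mathcal E_Q$, the same holds for $Q^\circ$.

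We have $\mathcal Pf=\mathbf E_\pi\big[Q\,\mathbf E_\pi[f\mid X]\,\big|\,v,y\big]$ and $K_0=QG$. Thus on $L_0^2(\pi)$,

$$
\|\mathcal P\|^2=\|QGQ\|,\qquad\|K_0\|\le\|\mathcal P\|,\tag{18}
$$

and likewise for $\mathcal P^\circ$ and $K^\circ$. For mean-zero $f$,

$$
\frac{\|f\|^2}{T}\le\langle f,(I-QG)f\rangle=\mathcal E_G(f)+\mathcal E_Q(f)-\langle(I-Q)f,(I-G)f\rangle\le\tfrac32\{\mathcal E_G(f)+\mathcal E_Q(f)\}.
$$

Hence $\mathcal E_G(f)+\mathcal E_{Q^\circ}(f)\ge\|f\|^2/(3T)$. Put $h=Q^\circ f$. The spectral theorem gives $\|f\|^2-\|h\|^2\ge\mathcal E_{Q^\circ}(h)$, so

$$
\|f\|^2-\langle h,Gh\rangle\ge\frac{\|h\|^2}{3T}\ge\frac{\langle h,Gh\rangle}{3T}.
$$

By (18), $\|K^\circ\|\le\|\mathcal P^\circ\|\le(1+1/(3T))^{-1/2}\le1-1/(8T)$. ∎

## Appendix C. Proof of Theorem 3.1

### C.1 Isoperimetry

Let $\bar\pi(X)\propto\pi_0(X)|M|^{-1/2}$. By the Cauchy–Binet formula, $|M|$ is a nonnegative combination of exponentials of linear functions of $X$. Hence $\bar\pi$ is log-concave. Jensen's inequality gives $\bar\pi\le e^D\pi_0$.

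The product measure $\pi_0$ satisfies a Poincaré inequality with a universal constant. By the Gromov–Milman theorem [13, Theorem 1.2], every 1-Lipschitz $f$ therefore has $\pi_0(|f-\pi_0f|>t)\le e^{1-ct}$. Integrating the resulting tail bound under $\bar\pi$ gives

$$
\mathbf E_{\bar\pi}|f-\bar\pi f|\le C(1+D).
$$

Milman's theorem [13, Theorem 1.5] states that a log-concave measure with $\mathbf E|f-\mathbf Ef|\le a$ for all 1-Lipschitz $f$ has Cheeger constant at least $c/a$, with $c$ universal. So $\bar\pi$ has Cheeger constant at least $h=c/(1+D)$.

Let $A_1,A_2$ be sets at distance at least $t$. Integrate the Cheeger inequality over the enlargements of $A_1$, and use that $\pi/\bar\pi$ varies by a factor of at most $B$. This gives

$$
\pi\big((A_1\cup A_2)^c\big)\ge(ht/B)\min\{\pi(A_1),\pi(A_2)\}.\tag{19}
$$

### C.2 Overlap and conductance

The derivative of $\log\pi(v\mid X)$ in a unit direction $e$ of $x$ is the centered version of $\frac12\sum_je_j\theta_j^2$. By (3), $\theta=\kappa\mu+\theta^0$. Here $\theta^0$ is a centered Gaussian vector, independent of $\kappa$, with covariance at most $I$, and $\kappa^2\|\mu\|^2$ is dominated by $\chi^2_d$. Expanding the square, the standard deviation of $\sum_je_j\theta_j^2$ is at most $\sqrt2+2\sqrt d+\sqrt{d(d+2)}$. Consequently

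$$
\|G((x,y),\cdot)-G((x',y),\cdot)\|_{\rm TV}\le Cd\|x-x'\|.\tag{20}
$$

Suppose $\|X-X'\|\le t_0=c/d$, with $c$ small. By Lemma A.1(i), the updates $Q$ from both points have density at least a constant on $[y-1/d,y+1/d]$. Once the two values of $y$ agree, (20) lets $G$ couple the states with probability at least $1/2$. The reversible kernel $R=QGQ$ therefore satisfies

$$
\|R(X,\cdot)-R(X',\cdot)\|_{\rm TV}\le1-a_0,\qquad a_0=c/d.
$$

Given $A$ with $\pi(A)\le1/2$, let $A_1\subseteq A$ and $A_2\subseteq A^c$ consist of the points from which $R$ crosses to the other side with probability below $a_0/2$. These sets are at distance at least $t_0$. By reversibility, the stationary flow out of $A$ is at least $\frac{a_0}4\pi((A_1\cup A_2)^c)$.

If $\pi(A_1)\le\pi(A)/2$ or $\pi(A_2)\le\pi(A^c)/2$, this flow is at least $a_0\pi(A)/8$. Otherwise (19) applies. So the conductance is at least $\Phi=\frac{a_0}8\min(1,ht_0/B)$.

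Since $R$ is positive semidefinite, the Lawler–Sokal inequality [19] gives $1-\|R\|\ge\Phi^2/8$. By (18), $T\le CB^2d^4(1+D)^2$, and Lemma A.1(iii) completes the proof. ∎

## Appendix D. Proof of Theorem 3.2, part 1

Write $e_0=C\varepsilon$ for the error in (8). Choose the constant in the hypothesis so that Lemma 3.5 applies and $e_0\le1/(64T)$. In the rest of this appendix, constants may depend on all the parameters.

The accepted moves of $K_\delta$ from $X$ have density at $(x',y+\zeta)$ at least

$$
\frac{e^{-\zeta^2/(2s)-d|\zeta|}}{\sqrt{2\pi s}}\ \min_S\int q_S(v\mid x,y+\zeta)\,\pi(x'\mid v,y+\zeta)\,dv .
$$

This is positive, and lower semicontinuous by Fatou's lemma. So $K_\delta$ is Lebesgue-irreducible and aperiodic, and compact sets are small. Fix a compact $\mathcal C$ with $\pi(\mathcal C)\ge1/2$.

### D.1 Hitting times from the posterior

Let $Z_0\sim\pi$ and $E_n=\{X_1,\dots,X_n\notin\mathcal C\}$. Lemma 3.4 and (A2) give $\mathbb P^\circ(E_n)\le e^{-n/(32T)}$. We claim that the approximate chain satisfies

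$$
\mathbb P(E_n)\le Ce^{-cn}.\tag{21}
$$

Large proposals give the log-likelihood ratio heavy tails, so we first rescale the recorded path. Let $k_t=1+\sqrt{\bar r_t}$, and fix a cutoff $\zeta^*$. Record $\hat v_t=v_t/k_t$ if $|\zeta_t|>\zeta^*$. Record $\hat v_t=v_t$ otherwise, and for $t=0$. This does not change the $X_t$. Define

$$
U_t=\begin{cases}\tfrac52d\bar r_t+\tfrac12\|g_t\|^2-\kappa_tg_t'\tilde z_t,&|\zeta_t|\le\zeta^*,\\[2pt](3p+6d)\log k_t,&|\zeta_t|>\zeta^*.\end{cases}
$$

By (15), (17) and Lemma B.1(ii), the recorded path up to $x_{n+1}$ has density at most $\exp\sum_{t\le n}U_t$ with respect to $\mathbb P^\circ$.

Let $a=1/(512T)$. By (16), $\log k_t\le C(1+|\zeta_t|)$. We can therefore choose $\zeta^*$ so that the mean of $U_t$, given the path up to $x_t$, is at most $J(X_t)+a$. When $|\zeta_t|\le\zeta^*$, (15) gives $|U_t|\le C(1+\Omega_S)$. Thus $U_t$ has a uniformly bounded conditional exponential moment.

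The same is true of $F_t=F(X_t,v_{t-1})$. Indeed, $\psi$ is bounded, and $\theta_j^2/2=m_j\eta_j$ is dominated by a standard exponential variable. By (8) and (A3), outside an event of exponentially small probability,

$$
\sum_{t\le n}U_t\le\sum_{t\le n}J(X_t)+2an,\qquad2\sum_{t\le n}J(X_t)\le\sum_{t\le n}F_t+(e_0+a)n.
$$

Since $\psi\ge0$, we have $F_t\le F(X_t,\hat v_{t-1})$. The density bound and (13) then give $\mathbf E\exp\sum_{t\le n}(F_t-U_t)\le1$. Hence $\sum F_t\le\sum U_t+an$ except with probability $e^{-an}$.

Together these three inequalities imply $\sum_{t\le n}U_t\le(e_0+6a)n$. Using the density bound once more,

$$
\mathbb P(E_n)\le Ce^{-cn}+e^{(e_0+6a)n}\,\mathbb P^\circ(E_n).
$$

Since $e_0+6a<1/(32T)$, this proves (21).

### D.2 Arbitrary starting points

Let $V(X)=\cosh(y/4)+\sum_j\cosh(x_j/4)$. We first show $K_\delta V\le CV$. By Lemma A.1(ii), the output $x_j'$ of step 1 satisfies

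$$
\mathbf E[\cosh(x_j'/4)\mid m_j]\le C\big(m_j^{1/4}+m_j^{-1/4}\big).\tag{22}
$$

Condition on $\zeta$ and on the new value $y'$, for which $|y'-y|\le|\zeta|$. Then $m_j=e^{x_j}\theta_j^2/2=e^{-y'}b_j^2/2$. From $\theta_j^2\le\Omega$ and (15),

$$
\mathbf Em_j^{1/4}\le Ce^{x_j/4}(1+\bar r)^{1/4}.
$$

Given $\kappa$, the variable $b_j$ is Gaussian with variance at least $(L^2+\gamma_j^{-1})^{-1}$. Therefore

$$
\mathbf Em_j^{-1/4}\le C(e^{y'/4}+e^{-x_j/4}).
$$

Averaging over $\zeta$ and using (16) gives $K_\delta V\le CV$.

Now start at $X_1=X$, and let $\iota$ be the first iteration that accepts its proposal. Lemma A.1(i) gives $\mathbb P(\iota>k)\le e^{-ck}$. On $\{\iota=i\}$, the law of $X_{i+1}$ has Lebesgue density at most $(2\pi s)^{-1/2}$, by Lemma A.1(ii).

The explicit form of the posterior gives $\pi(X)\ge cV(X)^{-C}$. So the part of this law on $\{V\le e^{a_1n}\}$ is at most $Ce^{Ca_1n}\pi$. For $k<n$, Markov's inequality and (21) give

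$$
\mathbb P_X(X_2,\dots,X_n\notin\mathcal C)\le e^{-ck}+kC^kV(X)e^{-a_1n}+kCe^{Ca_1n-c(n-k)}.
$$

Choose $a_1>0$ small, and then $k=\lfloor a_2n\rfloor$ with $a_2>0$ much smaller. The right side is at most $CV(X)e^{-c'n}$.

Let $\tau\ge0$ be the number of steps needed to reach $\mathcal C$, and set $V^*(X)=\mathbf E_Xe^{c'\tau/2}$. Then

$$
1\le V^*\le CV,\qquad K_\delta V^*\le e^{-c'/2}V^*+C\mathbf 1_{\mathcal C}.
$$

By the geometric ergodic theorem [20, Theorem 15.0.1], $K_\delta$ has an invariant law $\tilde\pi_\delta$ with

$$
\|K_\delta^n(X,\cdot)-\tilde\pi_\delta\|_{\rm TV}\le CV(X)\bar\alpha^n.
$$

Let $\mathcal R_\delta$ be the kernel of steps 2–4, which takes $X_t$ to $Z_t$. Then $\pi_\delta=\tilde\pi_\delta\mathcal R_\delta$ is invariant for $\mathcal P_\delta$. Applying (22) to the first step gives (4), and hence uniqueness. Finally, (5) follows from (6) and Jensen's inequality on taking $\nu=\pi$ and $n\to\infty$. ∎

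## Appendix E. Proofs of Theorems 4.1 and 4.2

Here $\tau=\xi^{-1/2}$ and $\lambda_j=\eta_j^{-1/2}$.

### E.1 Upper bounds for a fixed design

Constants may depend on $W,z,\omega,s$. Since $\pi\le C\pi_0$ as laws of $X$,

$$
\pi(\gamma_j\le u)\le C\,\mathbf E_{\pi_0}\min(1,\sqrt u/\tau)\le C\sqrt u\log(2+1/u).
$$

For $X\sim\pi$ and small $\delta$, the quantity $r^*$ in (16) therefore satisfies

$$
\mathbf Er^*\le C\delta^{3/2}\log(1/\delta),\qquad\mathbf E\sqrt{r^*}\le C\delta\log(1/\delta).
$$

The second bound uses $\sqrt{|S^c|}\le|S^c|$.

The acceptance probabilities differ by at most $\Delta\le dr^*$. Let $\|\cdot\|_{\rm abs}$ denote total variation between the laws of $(X,\kappa,|b_1|,\dots,|b_p|)$. Lemma B.1(i) with Pinsker's inequality, and Lemma B.1(iii), give

$$
\|\pi\mathcal R_\delta-\pi\|_{\rm TV}\le C\delta\log(1/\delta),\qquad\|\pi\mathcal R_\delta-\pi\|_{\rm abs}\le C\delta^{3/2}\log(1/\delta).\tag{23}
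$$

Step 1 does not use the signs of $b$. So $\|\pi K_\delta-\pi\|_{\rm TV}$ obeys the second, smaller bound.

We propagate this error by an $L^2$ argument of the type used in [8]. By (17) and Lemma B.1(ii), the likelihood ratio $\varrho$ of $(\zeta,y',x')$ under $K_\delta$ against $K^\circ$ is at most $(1+\sqrt{\bar r})^{3p+6d}$. By (16), $\mathbf E^\circ(\varrho-1)^2=\mathbf E^\circ\varrho^2-1\to0$ as $\delta\downarrow0$, uniformly in $X$.

The Cauchy–Schwarz inequality gives $|(K_\delta-K^\circ)f|^2\le o(1)\,K^\circ f^2$. Hence $\|K_\delta-K^\circ\|_{L^2(\pi)}\to0$. For small $\delta$, the adjoint of $K_\delta$, which preserves $L_0^2(\pi)$, has norm at most $1-1/(16T)$ there. Summing the telescoping series $\tilde\pi_\delta-\pi=\sum_{n\ge0}(\pi K_\delta-\pi)K_\delta^n$ gives

$$
\|\tilde\pi_\delta-\pi\|_{\rm TV}\le\sum_{n\ge0}\min\Big\{C\delta^{3/2}\log(1/\delta),\ \big(1-\tfrac1{16T}\big)^n\Big\}\le C\delta^{3/2}\log^2(1/\delta).
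$$

Since $\pi_\delta=\tilde\pi_\delta\mathcal R_\delta$, this and (23) prove both upper bounds in Theorem 4.1.

### E.2 Lower bounds

For a state $Z$, let $I_0=\{j:\gamma_j\le\delta\}$ and

$$
\varphi(Z)=\operatorname{sign}\sum_{j\in I_0}\mu_j\theta_j .
$$

After any step of $\mathcal P_\delta$ we have $I_0\subseteq S^c$. So $\theta_{I_0}$ is standard normal given the scales, and $\mathbf E\varphi=0$.

Under $\pi$, given $X$ and $\kappa$, the sum is Gaussian with mean $\kappa\|\mu_{I_0}\|^2$ and variance at most $\|\mu_{I_0}\|^2$. Also $\kappa^2(\omega+\|z\|^2)$ dominates $\chi_d^2$ given $X$. Therefore, for every law $\nu$,

$$
\|\nu\mathcal P_\delta-\pi\|_{\rm TV}\ge c\,\mathbf E_\pi\min(1,\|\mu_{I_0}\|),\tag{24}
$$

where $c$ depends only on $N,\omega,\|z\|$. This argument does not use the prior on the scales, and it applies in particular to $\nu=\pi_\delta$.

*Fixed design.* Choose $j$ with $w_j'z\ne0$. There is $a>0$ such that $|w_j'M^{-1}z|\ge|w_j'z|/2$ whenever all $\gamma_i\le a^2$. Consider the event

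$$
\sqrt\delta\le\tau\le a,\qquad\sqrt\delta/2\le\tau\lambda_j\le\sqrt\delta,\qquad\lambda_i\le1\ \ (i\ne j).
$$

Its prior probability is at least $c\int_{\sqrt\delta}^a\sqrt\delta\,\tau^{-1}d\tau$. On it, $\ell(M)\ge c$ and $\|\mu_{I_0}\|\ge c\sqrt\delta$. So (24) is at least $c\delta\log(1/\delta)$ for small $\delta$, which completes the proof of Theorem 4.1. ∎

*Growing design.* In Theorem 4.2, $M=\operatorname{diag}(1+\tau^2\Lambda_1,\,1+\tau^2\Lambda_2)$. Here $\Lambda_i$ is the sum of $\lambda_j^2$ over the $k$ copies of the $i$th unit vector. Use $|M|^{1/2}\ge1+\tau^2\sqrt{\Lambda_1\Lambda_2}$ and bound the density of $\tau$ by its value at zero. This gives

$$
\mathbf E_{\pi_0}|M|^{-1/2}\le\big(\mathbf E\Lambda_1^{-1/4}\big)^2.\tag{25}
$$

For part 1, each $1/\lambda_j$ is half-Cauchy, with tail probability at most $(1+t/2)^{-1}$. Hence

$$
\mathbf E\Lambda_1^{-1/2}\le\int_0^\infty(1+t/2)^{-k}\,dt=\frac2{k-1},
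$$

and (25) is at most $C/k$.

For suitable constants and large $k$, the following hold with prior probability at least $1/2$: both $\Lambda_i$ are at most $Ck^2$, and $\sum\lambda_j^2\mathbf 1\{\lambda_j\le1\}\ge ck$ over the first group. The first claim uses $\pi_0(\Lambda_i>t)\le k\,\mathbf E\min(1,\lambda_1^2/t)\le2k/\sqrt t$. The second is the law of large numbers.

Intersect this event with $\{1/k\le\tau\le2/k\}$. The result has prior probability at least $c/k$, and $|M|\le C$ on it. By (25), its posterior probability is at least $c$. On it, $I_0$ contains every $j$ with $\lambda_j\le1$, so $\|\mu_{I_0}\|^2\ge c/k\ge c'\sqrt\delta$. Now (24) gives the lower bound, and Corollary 3.3 gives the upper bound.

For part 2, convexity gives $\mathbf E\Lambda_1^{-1/4}\le k^{-1/4}\mathbf E\lambda_1^{-1/2}$, so (25) is at most $Ck^{-1/2}$. The event

$$
\{k^{-1/2}\le\tau\le2k^{-1/2},\ \Lambda_1\ge ck\}
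$$

has prior probability at least $ck^{-1/2}$. On it $|M|\le C$, because $\Lambda_i\le k\bar\lambda^2$. Its posterior probability is therefore at least $c$. Once $k\ge4\bar\lambda^2/\delta$, every index belongs to $I_0$ on this event, and $\|\mu_{I_0}\|\ge c$. The claim follows from (24). ∎
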